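# Byzantine Multi-Agent Optimization in d ≥ 2 Dimensions: Nearly Valid Gradient Steps Can Converge from Every Start Exactly When n > 2df

Claude

*Autonomous unpublished manuscript*

Technical Report, January 2027

**Abstract.** Su and Vaidya showed that $n$ agents, up to $f$ of them Byzantine, can minimize a convex combination of the scalar costs of the non-faulty agents $\mathcal N$ in which $|\mathcal N|-f$ weights are bounded away from zero. Call such a combination *valid*. Their iterative algorithms step along gradients of valid functions, and on the real line they give weight to as many agents as any algorithm can. We determine how far this approach extends to $\mathbb R^d$, $d\ge2$, in a synchronous complete network with $n>3f$. We consider methods whose steps are valid gradients up to an arbitrarily small positive tolerance, and which must converge from every starting point.

Such methods exist exactly when $n>2df$, although $n>(d+1)f$ suffices for unrestricted algorithms. When $f$ agents fail, the number of weights that they can guarantee, both in the steps and in the limit, is exactly $n-2df$. The lower bound uses smooth costs with condition number arbitrarily close to 1. It holds from almost every starting point, even for methods that know all the costs. The matching algorithm exchanges only gradients, and applies to convex costs with Lipschitz gradients and nonempty compact sets of minimizers. It converges to an exact minimizer of a combination with $\gamma=|\mathcal N|-(2d-1)f$ weights of size at least $\frac1{(d+1)\gamma}$. Its analysis is topological and gives no convergence rate.

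## 1 System Model and Problem Formulation

The agents $\mathcal V=\{1,\dots,n\}$ communicate in synchronous rounds over a complete network. At most $f\ge1$ of them are Byzantine, and $\mathcal N$ denotes the set of the others. We assume $n>3f$, so Byzantine broadcast is available [12]. Messages may contain real numbers, and local computation is unrestricted.

A function $h:\mathbb R^d\to\mathbb R$ is *admissible* if it is convex and differentiable, its gradient is $L$-Lipschitz, and its set of minimizers is nonempty and compact. The constant $L$ is known. Agent $i$ holds an admissible cost $h_i$.

Fix $\beta>0$ and an integer $\gamma\ge1$. Both may depend on $|\mathcal N|$. Following Su and Vaidya [15], call a function $p$ *valid for $\mathcal N$* if

$$
p=\sum_{i\in\mathcal N}\alpha_ih_i,\qquad \alpha_i\ge0,\qquad \sum_{i\in\mathcal N}\alpha_i=1,\qquad |\{i:\alpha_i\ge\beta\}|\ge\gamma .
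$$

Let $Y(\mathcal N)$ be the set of points that minimize some valid function. It is closed, because the allowed weight vectors form a compact set. For $\beta=1/n$ and $\gamma=1$, every convex combination of the non-faulty costs is valid.

**Definition 1.** A vector $g$ is *$\eta$-valid at $x$ for $\mathcal N$* if $\|g-\nabla p(x)\|\le\eta$ for some $p$ that is valid for $\mathcal N$. Given stepsizes $\lambda[t]>0$ and a starting point $x[0]$, a *gradient method with tolerance $\eta$* is a protocol in which the non-faulty agents compute common iterates

$$
x[t+1]=x[t]-\lambda[t]\,g[t], \tag{1}
$$

where in every execution each $g[t]$ is $\eta$-valid at $x[t]$ for $\mathcal N$. It *solves Problem $(\beta,\gamma)$ from $x[0]$* if $\operatorname{dist}(x[t],Y(\mathcal N))\to0$ for all admissible costs and all behaviors of the faulty agents.

The definition does not restrict how $g[t]$ is found. The agents may remember the whole history or exchange entire cost functions. They may also randomize, in which case the requirements must hold almost surely.

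For $d=1$, Algorithms 4 and 5 of [15] are gradient methods with tolerance 0 (Lemmas 5 and 7 there). Algorithm 5 attains $\gamma=|\mathcal N|-f$ and $\beta=\frac1{2\gamma}$, and no algorithm of any kind attains a larger $\gamma$. We show that in higher dimensions gradient methods are strictly weaker than general algorithms, and we find their exact limit.

- **(Theorem 1)** Let $d\ge2$ and $\gamma>n-2df$, and let the stepsizes be bounded. From almost every starting point, no gradient method with sufficiently small tolerance solves Problem $(\beta,\gamma)$.
- **(Theorem 3)** Let $n>2df$, $\lambda[t]\to0$ and $\sum_t\lambda[t]=\infty$. For every $\eta>0$, a gradient method with tolerance $\eta$ solves the problem from every starting point, with $\gamma=|\mathcal N|-(2d-1)f$ and $\beta=\frac1{(d+1)\gamma}$.

The two bounds meet when $|\mathcal N|=n-f$. At $d=1$, the parameters of Theorem 3 are those of Algorithm 5 of [15].

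Section 2 reviews earlier work. Section 3 states the impossibility results, whose proofs are in the appendices. Section 4 gives the algorithm and its analysis. Section 5 extends the lower bound, and Section 6 summarizes.

## 2 Related Work

The problem and the notion of a valid function come from [15]. The scalar theory was developed further in [16, 17]. For vector arguments, the results we know of either assume redundancy among the costs [7, 19], or guarantee only convergence to a region or up to an error [1, 11]. We assume no relation among the costs and ask for exact convergence.

The vectors that remain in the convex hull after any $f$ inputs are deleted form the *safe area* of Byzantine vector consensus [13, 18]. It is nonempty when $n>(d+1)f$. Zhu et al. [19] apply this idea to the agents' states, with lower bounds on the coefficients. These results concern the existence of a single valid vector. Our question is whether valid steps can be chained together to reach a solution, and its threshold is different.

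The closest negative result is by Boudou et al. [4], who show that non-affine aggregation rules fail to preserve the monotonicity of gradients. Theorem 1 is not tied to an aggregation rule: on one fixed instance, it excludes every sequence of valid directions.

Several of our tools are borrowed. Checking reported gradients against earlier reports is the idea of Algorithm 3 of [15]. The sets $K_S$ below are reduced convex hulls [3], also known as zonoid regions [9]. The use of trapping regions follows Conley [5]. Viewing double normals as critical points of the distance between two points is classical [10]. The local search combines two standard devices of Lipschitz global optimization, exclusion balls and space-filling curves.

## 3 Impossibility Results

**Theorem 1.** *Let $d\ge2$, $\beta>0$, $\gamma\ge1$ and $\gamma>n-2df$, and let the stepsizes be bounded. There are admissible, strongly convex, $C^\infty$ costs $h_1,\dots,h_n$, with condition number as close to 1 as desired, and a subspace $Z$ of codimension 2, with the following property. For every $x[0]\notin Z$ there is $\eta>0$ such that every gradient method with tolerance at most $\eta$ fails, on these costs, to solve Problem $(\beta,\gamma)$ from $x[0]$.*

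The proof is in Appendix A. It uses only executions with exactly $f$ faulty agents, all of whom follow the protocol.

The construction has two camps of at most $df$ agents, which pull in opposite directions. On each side of a hyperplane, one camp's costs are slightly perturbed, in such a way that no valid step can give that camp any weight. The remaining pull drives the iterates away from the only solution.

**Remark 1.** For $(d+1)f<n\le2df$, Theorem 1 separates gradient methods from general algorithms. The smallest case is four agents in the plane with one fault.

Indeed, Greenberg [6] proved that if $n$ voters have continuous convex costs on a compact convex set in $\mathbb R^d$, and $q>dn/(d+1)$, then there is a point to which no $q$ voters strictly prefer a common alternative. Let the agents broadcast their costs, replacing inadmissible ones by a default. Apply Greenberg's theorem with $q=n-f$ on a ball so large that all gradients point outward on its boundary. The resulting point is weakly Pareto optimal for $\mathcal N$ on the ball. It therefore minimizes a convex combination of the non-faulty costs on the ball, and hence on $\mathbb R^d$.

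In [15, Theorem 5], the trimmed gradient is shown to be the derivative of a single convex function, which reduces convergence to ordinary gradient descent. For $d\ge2$ this route is closed, however large $n$ is.

**Proposition 1.** *For $d\ge2$ and every $n$, there are admissible costs for which no differentiable function $H$ satisfies $\nabla H(x)\in\operatorname{conv}\{\nabla h_i(x):i\in S\}$ for all $x$ and all $S\subseteq\mathcal V$ of size $n-f$.*

The proof is in Appendix B.

## 4 Proposed Algorithm

Throughout this section, $d\ge1$, $n>2df$, $\lambda[t]\to0$ and $\sum_t\lambda[t]=\infty$. We write $B(x,r)$ for the closed ball of radius $r$ about $x$. Besides Helly's and Sard's theorems, we use three classical results.

- **Baillon–Haddad** [2]. If $G$ is the $L$-Lipschitz gradient of a convex function on $\mathbb R^d$, then for all $x,y$,
$$
\|G(x)-G(y)\|^2\le L\langle G(x)-G(y),x-y\rangle. \tag{2}
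$$
- **Kirszbraun** [8]. A 1-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to a 1-Lipschitz map on $\mathbb R^d$.
- **Poincaré–Hopf** [14]. If a compact manifold with boundary has a nowhere-zero smooth vector field pointing outward on the boundary, then its Euler characteristic is 0.

### 4.1 Safe Directions

For $S\subseteq\mathcal V$ with $|S|\ge n-f$, put $k_S=|S|-(2d-1)f\ge1$. For a tuple $v=(v_1,\dots,v_n)$ of vectors in $\mathbb R^d$, define

$$
K_S(v)=\Big\{\sum_{i\in S}\alpha_iv_i:\ 0\le\alpha_i\le\frac1{k_S},\ \sum_{i\in S}\alpha_i=1\Big\},
\qquad
D(g,v)=\max_{|S|\ge n-f}\operatorname{dist}(g,K_S(v)).
$$

The function $D$ is convex in $g$. With $\|v\|=\max_i\|v_i\|$, it satisfies

$$
|D(g,v)-D(g',v')|\le\|g-g'\|+\|v-v'\|. \tag{3}
$$

**Lemma 1.** *Every $g\in K_S(v)$ is a convex combination of $(v_i)_{i\in S}$ with at least $k_S$ weights of size at least $\frac1{(d+1)k_S}$.*

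*Proof.* Write $k=k_S$. The weights in $[0,1/k]^S$ that represent $g$ form a polytope cut out by $d+1$ equations. At a vertex, at most $d+1$ weights lie strictly between $0$ and $1/k$. So the weights smaller than $\frac1{(d+1)k}$ sum to less than $1/k$. The remaining weights sum to more than $(k-1)/k$, and each is at most $1/k$. Hence there are at least $k$ of them. ∎

For $u\in\mathbb R^d$, let $m(v,u)$ be the mean of the numbers $\langle v_i,u\rangle$ after the $df$ largest and the $df$ smallest are removed. This is well defined because $n>2df$. It is non-decreasing in each of these numbers, and $m(v,-u)=-m(v,u)$.

**Lemma 2.** *For all $v$ and $u$, there is $g$ with $D(g,v)=0$ and $\langle g,u\rangle\le m(v,u)$.*

*Proof.* We apply Helly's theorem to the sets $K_S(v)$ together with $P=\{g:\langle g,u\rangle\le m(v,u)\}$. There are two kinds of subfamily to check.

First take $S_1,\dots,S_{d+1}$, with intersection $I$. For every $j$ we have $|I|\ge|S_j|-df\ge k_{S_j}$. So the mean of $(v_i)_{i\in I}$ lies in every $K_{S_j}(v)$.

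Next take $P$ and $S_1,\dots,S_d$, where $S_1$ is the largest set. Put $I=\bigcap_jS_j$, $k=k_{S_1}$ and $r=n-|I|$. Then $r\le df$. Also $|I|\ge|S_1|-(d-1)f=k+df$, so $r+k\le n-df$.

Let $g$ be the mean of the $k$ vectors $v_i$, $i\in I$, with the smallest values of $\langle v_i,u\rangle$. It lies in every $K_{S_j}(v)$. If $a_1\le\dots\le a_n$ lists all $n$ values, then

$$
\langle g,u\rangle\le\frac1k\sum_{j=r+1}^{r+k}a_j\le\frac1{n-2df}\sum_{j=df+1}^{n-df}a_j=m(v,u).
$$

The second inequality holds because the mean of a window in a sorted list does not decrease when either endpoint moves right. Thus $g\in P$. ∎

### 4.2 Reachability

A *profile* is a tuple $G=(G_1,\dots,G_n)$ of maps $\mathbb R^d\to\mathbb R^d$, each satisfying (2). In particular, each $G_i$ is $L$-Lipschitz and monotone: $\langle G_i(y)-G_i(x),y-x\rangle\ge0$. Fix a profile and put

$$
\Gamma(x)=\{g:D(g,G(x))=0\}.
$$

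This set is compact and convex, and it is nonempty by Lemma 2. The map $\Gamma$ is locally bounded, and its graph is closed by (3). Call $x$ an *equilibrium* if $0\in\Gamma(x)$.

We show that a bounded region from which these directions cannot escape must contain an equilibrium. A *domain* is a nonempty compact $d$-dimensional submanifold $T\subset\mathbb R^d$ with smooth boundary. It need not be connected. Let $\nu$ denote its outer unit normal. Distinct points $x,y\in\partial T$ *face each other* if

$$
\nu(x)=\frac{y-x}{\|y-x\|}=-\nu(y).
$$

**Lemma 3.** *A domain in which no two points face each other is contractible.*

*Proof.* Choose $r>0$ such that the closed $r$-neighborhood of $T$ has a continuous retraction $\pi$ onto $T$. Call a vector $a$ *allowed at* $x\in T$ if $x$ is an interior point or $\langle a,\nu(x)\rangle<0$. We claim that for each $(x,y)\in T\times T$ there are vectors $a,b$ such that

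1. $a$ is allowed at $x$ and $b$ is allowed at $y$;
2. if $\|y-x\|\ge r$, then $\langle b-a,y-x\rangle<0$.

Only the case $\|y-x\|\ge r$ needs an argument. Let $u=(y-x)/\|y-x\|$. If $x$ is interior, take $a=u$. If $x\in\partial T$ and $\nu(x)\ne u$, take $a=u-\nu(x)$. In both cases $a$ is allowed and $\langle a,u\rangle>0$, so any sufficiently short allowed $b$ works. If $\nu(x)=u$, then by hypothesis $y$ is interior or $\nu(y)\ne-u$, and we exchange the roles of $x$ and $y$.

Conditions 1 and 2 are open in $(x,y)$ and convex in $(a,b)$. A partition of unity therefore gives a smooth vector field $(a,b)$ satisfying them on all of $T\times T$. By condition 1, its forward flow $(x(\tau),y(\tau))$ stays in $T\times T$. By condition 2 and compactness, $\|y(\tau)-x(\tau)\|$ decreases at a rate bounded away from zero while it is at least $r$. So at some common time $\tau_0$, every pair is within distance $r$.

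Fix $y_0\in T$, and start the flow at $(x,y_0)$. Follow $x(\tau)$ until time $\tau_0$. Then follow the image under $\pi$ of the segment from $x(\tau_0)$ to $y(\tau_0)$. Finally, follow $y(\tau)$ backward to $y_0$. This path from $x$ to $y_0$ lies in $T$ and depends continuously on $x$, so it contracts $T$. ∎

**Lemma 4.** *Let $T$ be a domain with $\langle g,\nu(x)\rangle>0$ for all $x\in\partial T$ and all $g\in\Gamma(x)$. Then $T$ contains an equilibrium.*

*Proof.* By Lemma 2, $m(G(x),\nu(x))>0$ on $\partial T$. Suppose that $x$ and $y$ face each other, and let $u=\nu(x)$. Then

$$
m(G(x),u)>0>m(G(y),u).
$$

But monotonicity gives $\langle G_i(y),u\rangle\ge\langle G_i(x),u\rangle$ for every $i$, so $m(G(y),u)\ge m(G(x),u)$. Hence no two points face each other. By Lemma 3, $T$ has Euler characteristic 1.

Suppose that $T$ contains no equilibrium. For each $x\in T$, choose $w_x$ with $\langle g,w_x\rangle>0$ for all $g\in\Gamma(x)$. At interior points this is possible by separation, and at boundary points we take $w_x=\nu(x)$. For all $x'\in T$ close enough to $x$, we still have $\langle g,w_x\rangle>0$ for all $g\in\Gamma(x')$. We also have $\langle\nu(x'),w_x\rangle>0$ if $x'\in\partial T$.

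A partition of unity now gives a smooth field $w$ that points outward on $\partial T$ and satisfies $\langle g,w(x)\rangle>0$ for $g\in\Gamma(x)$. Since $\Gamma(x)$ is nonempty, $w$ has no zero. This contradicts the Poincaré–Hopf theorem. ∎

A *$\delta$-path* for $G$ is a continuous curve $\xi$ with finitely many linear pieces such that $D(-\xi'(\tau),G(\xi(\tau)))\le\delta$ away from the breakpoints.

**Theorem 2.** *Let $n>2df$. For every profile, every $x_0$ and every $\delta>0$, the set $E$ of endpoints of $\delta$-paths from $x_0$ is unbounded or contains an equilibrium.*

*Proof.* Put $r=\delta/(4L)$. Inequality (3) gives the following fact.

$(*)$ If $g\in\Gamma(x)$ and $\|e\|\le\delta/2$, then any motion with velocity $e-g$ inside $B(x,2r)$ is a $\delta$-path.

In particular, $E$ has nonempty interior. Suppose that $E$ is bounded. Let $\omega$ be the convolution of the indicator of $\overline E$ with a smooth probability density supported in $B(0,r)$. Then $\omega$ is smooth, compactly supported and not identically zero.

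Fix $x$, $g\in\Gamma(x)$ and $\|e\|\le\delta/2$, and let $\tau>0$ satisfy $\tau\|e-g\|\le r/2$. By $(*)$ and approximation by points of $E$, translation by $\tau(e-g)$ maps $\overline E\cap B(x,r)$ into $\overline E$. Therefore $\omega(x+\tau(e-g))\ge\omega(x)$. Letting $\tau\to0$ and minimizing over $e$ gives

$$
\langle g,-\nabla\omega(x)\rangle\ge\tfrac\delta2\|\nabla\omega(x)\|. \tag{4}
$$

By Sard's theorem, $\omega$ has a regular value $c\in(0,\max\omega)$. The set $T=\{\omega\ge c\}$ is a domain with $\nu=-\nabla\omega/\|\nabla\omega\|$. By (4) and Lemma 4, it contains an equilibrium $x$.

Since $\omega(x)>0$, some point of $E$ lies in $B(x,2r)$. By $(*)$ with $g=0$, a $\delta$-path leads from that point to $x$. Hence $x\in E$. ∎

### 4.3 Algorithm 1

The agents do not know each other's costs, and faulty agents may choose their reports adaptively. The algorithm therefore fits a profile to the reports received so far, and follows a path supplied by Theorem 2. It refits the profile whenever it enters new territory. Near a predicted equilibrium all short steps are nearly valid, so it can search there freely.

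Let $v_i[t]$ be the gradient that agent $i$ reports at $x[t]$. The *record* is the list of all pairs $(x[t'],v[t'])$ so far. We use three notions.

- A *model* is a profile $G$ with $G(x[t'])=v[t']$ throughout the record. Inequality (2) says exactly that $x\mapsto x-\frac2LG_i(x)$ is 1-Lipschitz. So, by Kirszbraun's theorem, a model exists whenever each agent's reports satisfy (2) pairwise.
- A *candidate* is a point $z$ with $L\|z-x[t']\|\ge D(0,v[t'])$ throughout the record. The candidates form a closed set, which shrinks as the record grows. By (3), every equilibrium of a model is a candidate.
- A *plan* consists of the set $X$ of currently recorded points, a model $G$, and a $\delta$-path $\xi$ for $G$ from the current iterate. The path must end at an equilibrium of $G$, or at distance more than $2\ell$ from $X$, where $\ell=\delta/(2L)$. A plan exists by Theorem 2. We extend $\xi$ to be constant after its end.

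All choices below are made by fixed rules common to the agents.

---

**Algorithm 1** for agent $j$, with tolerance $\eta>0$

**Initialization.** Set $\delta=\eta/3$ and $R=\|x[0]\|+1$. Enter Travel mode with no plan.

**Iteration $t\ge0$.**

**Step 1.** Send $\nabla h_j(x[t])$ by Byzantine broadcast, and record the received tuple $v[t]$. If an agent's report is missing, or violates (2) together with one of its earlier reports, that agent is *exposed*. All of its past and future reports are replaced by 0.

**Step 2.** If $\|x[t]\|>R$, set $R=\|x[t]\|+1$ and halve $\delta$, and with it $\ell$. If this happened, or if an agent was newly exposed, *restart*: enter Travel mode with no plan, keeping the iterate and the record.

**Step 3.** Choose $g[t]$ according to the mode. A change of mode takes effect immediately.

*Travel mode.*

- (a) If there is no plan, or if $\operatorname{dist}(x[t],X)>\ell$, make a new plan and set $\tau=0$.
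- (b) If $x[t]$ is the endpoint of $\xi$, set $U=B(x[t],2\ell)$, fix a continuous surjection $\chi:[0,1]\to U$, and enter Search mode.
- (c) Otherwise, propose $g=(\xi(\tau)-\xi(\tau+\lambda[t]))/\lambda[t]$. If $D(g,v[t])\le3\delta$, set $g[t]=g$ and increase $\tau$ by $\lambda[t]$. If not, *reject* the proposal: discard the plan and take any $g[t]$ with $D(g[t],v[t])=0$.

*Search mode.*

- (d) If $U$ contains no candidate, the search *fails*. Enter Travel mode with no plan.
- (e) Otherwise, let $z[t]=\chi(\theta)$ for the least $\theta$ such that $\chi(\theta)$ is a candidate. Set
$$g[t]=\min\{L/2,\ 1/\lambda[t]\}\,(x[t]-z[t]).$$

**Step 4.** Compute $x[t+1]$ by (1).

---

Step 3 always terminates. If a plan made in the current iteration leads to (b), then $x[t]$ is an equilibrium of a current model. It is therefore a candidate, and (e) applies.

By Byzantine broadcast, all non-faulty agents compute the same values. By (2), none of them is ever exposed.

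**Lemma 5.** *In every iteration, $D(g[t],v[t])\le3\delta$.*

*Proof.* In Travel mode this is enforced by (c). Note also that after (a), the point $x[t]$ is within $\ell$ of a point where the model agrees with the record. The model and the record are both $L$-Lipschitz, so

$$
\|G(x[t])-v[t]\|\le2L\ell=\delta. \tag{5}
$$

Suppose a search begins in iteration $t_1$. Since $x[t_1]$ is within $\ell$ of $X$, this endpoint is an equilibrium of $G$. So (3) and (5) give $D(0,v[t_1])\le\delta$.

During the search, $x[t+1]$ lies on the segment from $x[t]$ to $z[t]$, so the iterates stay in $U$. Hence $\|v[t]-v[t_1]\|\le2L\ell=\delta$ and $\|g[t]\|\le\frac L2\cdot4\ell=\delta$. The claim follows from (3). ∎

**Lemma 6.** *There are finitely many restarts, and the iterates are bounded.*

*Proof.* At most $f$ agents are exposed, so it suffices to show that $R$ increases finitely often. Suppose not. Then the iterates are unbounded and $\delta\to0$.

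A convex function with a nonempty compact set of minimizers grows at least linearly. So there are $c,R_0>0$ such that

$$
\langle\nabla h_i(x),x\rangle\ge h_i(x)-h_i(0)\ge c\|x\|\qquad(i\in\mathcal N,\ \|x\|\ge R_0).
$$

Consider an iteration with $3\delta\le c/2$, and write $x=x[t]$ and $g=g[t]$. By Lemma 5, $\|g-\nabla p(x)\|\le c/2$ for some convex combination $p$ of the non-faulty costs. If $\|x\|\ge R_0$, then

$$
\langle g,x\rangle\ge\tfrac12\langle\nabla p(x),x\rangle\ge\tfrac c2\|x\|\ge\tfrac c2R_0 .
$$

Let $M_0=\max_{i\in\mathcal N}\|\nabla h_i(0)\|$. Applying (2) to $\nabla p$ at $x$ and $0$ gives

$$
\|g\|^2\le2(M_0+c/2)^2+2L\big(\langle\nabla p(x),x\rangle+M_0\|x\|\big)\le C\langle g,x\rangle,
$$

with $C$ independent of $t$. Once $\lambda[t]\le2/C$, it follows that $\|x[t+1]\|\le\|x[t]\|$ whenever $\|x[t]\|\ge R_0$. Steps that start in $B(0,R_0)$ have bounded length. So the iterates are bounded, a contradiction. ∎

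**Theorem 3.** *Let $n>\max\{3,2d\}f$, $\lambda[t]\to0$, $\sum_t\lambda[t]=\infty$ and $\eta>0$. Put*

$$
\gamma=|\mathcal N|-(2d-1)f,\qquad \beta=\frac1{(d+1)\gamma}.
$$

*For admissible costs, Algorithm 1 is a gradient method with tolerance $\eta$. From every starting point, its iterates converge to a point of $Y(\mathcal N)$. Moreover, the distance from $g[t]$ to the set of valid gradients at $x[t]$ tends to 0.*

*Proof.* The set $K_{\mathcal N}(v[t])$ involves only true gradients. By Lemma 1, it consists of gradients of valid functions. So Lemma 5 gives the first claim.

From now on, consider only iterations after the last restart. Then $\delta$ and $\ell$ are fixed, and the record only grows. The iterates are bounded and the reports satisfy (2), so $\|v[t]\|\le M$ for some $M$.

*Finitely many searches fail.* After a search in $U$ fails, the center of any later search is an equilibrium of a later model. It was thus a candidate at the time of the failure, and lies outside $U$. So the centers of the failed searches are more than $2\ell$ apart. They lie in a bounded set, so there are finitely many.

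*Finitely many proposals are rejected.* Consider (c) in an iteration with $\lambda[t](M+3\delta)<\ell$. Here $x[t]=\xi(\tau)$. If the endpoint of $\xi$ lies in $B(x[t],\ell)$, then it is within $2\ell$ of $X$, so it is an equilibrium of $G$. Hence $D(-\xi',G(\xi))\le\delta$ while $\xi$ is in this ball, including on its constant extension.

In this ball, (5) gives $\|G(\xi)-v[t]\|\le2\delta$. Therefore

$$
D(-\xi',v[t])\le3\delta\qquad\text{and}\qquad\|\xi'\|\le M+3\delta .
$$

By the second bound, $\xi$ stays in the ball during $[\tau,\tau+\lambda[t]]$. The proposal is the average of $-\xi'$ over this interval. By the first bound and the convexity of $D$, it is accepted.

*Travel mode cannot last forever.* The iterates that trigger (a) through $\operatorname{dist}(x[t],X)>\ell$ are more than $\ell$ apart, so there are finitely many of them. If Travel mode lasted forever, a single plan would eventually be followed forever. Since $\sum_t\lambda[t]=\infty$, its endpoint would be reached, and this triggers (a) or (b).

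It follows that some search lasts forever. During that search, the parameter $\theta$ in (e) is non-decreasing, so $z[t]$ converges to a point $z^*$. Also

$$
x[t+1]=(1-a_t)x[t]+a_tz[t],\qquad a_t=\min\{L\lambda[t]/2,\,1\},\qquad\sum_ta_t=\infty .
$$

Hence $x[t]\to z^*$ and $g[t]\to0$. Since $z[t]$ is a candidate,

$$
D(0,v[t])\le L\|z[t]-x[t]\|\to0 .
$$

By (3), $D(g[t],v[t])\to0$, which is the last claim. By continuity, $0$ lies in the set $K_{\mathcal N}$ formed from the gradients at $z^*$. Lemma 1 gives a valid $p$ with $\nabla p(z^*)=0$. As $p$ is convex, $z^*\in Y(\mathcal N)$. ∎

**Corollary 1.** *Let $d\ge2$, $n>3f$, $\lambda[t]\to0$ and $\sum_t\lambda[t]=\infty$. For a fixed integer $\gamma\ge1$, the following are equivalent.*

1. *There is $\beta>0$ such that, for every $\eta>0$, some gradient method with tolerance $\eta$ solves Problem $(\beta,\gamma)$ from every starting point.*
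2. *$n\ge2df+\gamma$.*

*Proof.* Theorem 1 shows that 1 implies 2. For the converse, note that $|\mathcal N|-(2d-1)f\ge n-2df$. So Theorem 3 gives statement 1 with $\beta=\frac1{(d+1)n}$. ∎

## 5 Extensions

The iterative algorithms of [15] compute $x[0]$ from the agents' local minimizers. This does not avoid Theorem 1. Appendix C gives two instances with identical local minimizers and disjoint sets of exceptional starting points. Any deterministic initialization based on the local minimizers therefore fails on one of them.

Two questions are not settled here. First, Theorem 1 covers tolerance 0, but Theorem 3 needs a positive tolerance. We do not know whether $n>2df$ suffices for exactly valid steps when $d\ge2$. Second, Algorithm 1 is designed to show that the lower bound is tight, and we prove no bound on its running time.

## 6 Summary

On the real line, stepping along valid gradients costs nothing in the number of agents that receive weight. In dimension $d\ge2$, requiring convergence from every start with arbitrarily small tolerance raises the number of agents needed from $(d+1)f+1$ to exactly $2df+1$. Guaranteeing $\gamma$ weights in the steps and in the limit takes exactly $2df+\gamma$ agents. Below this threshold, every valid trajectory can be trapped in a region that surrounds the solution and excludes it. At or above it, every smooth trapping region is contractible and contains a solution.

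# Appendices

## A Proof of Theorem 1

We may assume that valid weights exist for sets of size $n-f$, since otherwise there is no gradient method. In particular, $\beta\le1$.

Multiplying all costs and the tolerance by a constant has the same effect on (1) as multiplying the stepsizes by that constant. It therefore suffices to treat $\lambda[t]\le1/24$ and to ignore the value of $L$. Scaling by a sufficiently small constant then gives the theorem.

**The costs.** Partition $\mathcal V$ into sets $A_{+1}$, $A_{-1}$ and $C$ with

$$
|A_{\pm1}|\le df,\qquad |C|=\max\{0,n-2df\}<\gamma .
$$

Split each $A_\sigma$ into groups $A_{\sigma,1},\dots,A_{\sigma,d}$ of size at most $f$. Empty groups are allowed. Fix $\varepsilon\in(0,1/4]$, and put

$$
q(x)=\tfrac12\|x\|^2-\varepsilon x_1x_2,\qquad s(x)=\varepsilon x_1-2x_2,\qquad Z=\{x:x_1=x_2=0\}.
$$

Write $\nabla q(x)=Qx$. Let $\rho(r)=e^{-1/r}$ for $r>0$, and $\rho(r)=0$ otherwise. For $\sigma=\pm1$, define

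$$
\psi_{\sigma,2}(x)=\rho(-\sigma s(x)),\qquad
\psi_{\sigma,j}(x)=\rho(-\sigma s(x))\arctan x_j\quad(3\le j\le d),\qquad
\psi_{\sigma,1}=-\sum_{j=2}^d\psi_{\sigma,j}.
$$

These functions are smooth, with bounded first and second derivatives. Choose $\kappa>0$ so that $\kappa\|\nabla^2\psi_{\sigma,j}\|\le\varepsilon$ everywhere, and set

$$
h_i(x)=\begin{cases}q(x)-\sigma x_1+\kappa\psi_{\sigma,j}(x),& i\in A_{\sigma,j},\\ q(x),& i\in C.\end{cases}
$$

All Hessians have eigenvalues in $[1-2\varepsilon,1+2\varepsilon]$.

Call $g$ *$\eta$-safe at $x$* if it is $\eta$-valid at $x$ for every set of $n-f$ agents. Let $e_1,\dots,e_d$ be the standard basis.

**Lemma 7.** *If $g$ is 0-safe at $x$, then $g=Qx-ue_1$ for some real $u$. If also $s(x)\ne0$, then $u\operatorname{sign}s(x)\ge\beta$.*

*Proof.* If $s(x)=0$, all the gradients $\nabla\psi_{\sigma,j}(x)$ vanish, and the claim follows.

Otherwise let $\sigma=\operatorname{sign}s(x)$. The agents in $A_\sigma$ have gradient $Qx-\sigma e_1$, and those in $C$ have gradient $Qx$. Let $w_j$ be the projection of $\nabla\psi_{-\sigma,j}(x)$ onto coordinates $2,\dots,d$. Then

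$$
w_2=-2\sigma\rho'(|s(x)|)\,e_2,\qquad
w_j=(\arctan x_j)\,w_2+\frac{\rho(|s(x)|)}{1+x_j^2}\,e_j\quad(j\ge3).
$$

So $w_2,\dots,w_d$ are linearly independent. The only linear relations among $w_1,\dots,w_d$ are thus the multiples of $\sum_jw_j=0$.

For each $j$, choose a set $S_j$ of $n-f$ agents that is disjoint from $A_{-\sigma,j}$. Represent $g$ by valid weights on $S_j$, and let $a_{jk}\ge0$ be the total weight given to $A_{-\sigma,k}$. Then $a_{jj}=0$.

For every $j$, the projection of $g-Qx$ equals $\kappa\sum_ka_{jk}w_k$. So any two rows of the matrix $(a_{jk})$ differ by a multiple of $(1,\dots,1)$. Each row has minimum 0, so all rows are equal. Hence $a_{jk}=a_{kk}=0$ for all $j$ and $k$.

The weights on $S_1$ are therefore supported on $A_\sigma\cup C$. Since $|C|<\gamma$, the total weight $a$ of $A_\sigma$ is at least $\beta$. We have $g=Qx-\sigma ae_1$, as required. ∎

**Lemma 8.** *For all $R,\theta>0$ there is $\eta\in(0,1]$ with the following property. If $\|x\|\le R$ and $g$ is $\eta$-safe at $x$, then $g=Qx-ue_1+\zeta$, where $\|\zeta\|\le\theta$, and where $u\operatorname{sign}s(x)\ge\beta$ whenever $|s(x)|\ge\theta$.*

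*Proof.* Otherwise there are counterexamples $(x^k,g^k)$ for $\eta=1/k$. They are bounded, so we may assume that they converge to some $(x,g)$. By compactness of the sets of valid weights, $g$ is 0-safe at $x$.

Take $u$ from Lemma 7. Then $g^k-Qx^k+ue_1\to0$. If $s(x)=0$, then eventually $|s(x^k)|<\theta$. If $s(x)\ne0$, then eventually $s(x^k)$ has the sign of $s(x)$. In both cases this $u$ satisfies the conclusion for large $k$, a contradiction. ∎

**The execution.** Let all $n$ agents follow the protocol with the costs above. For every set $S$ of $n-f$ agents, this is a legal execution with $\mathcal N=S$. A gradient method with tolerance $\eta$ must therefore use $\eta$-safe directions. To solve the problem, it must achieve

$$
\Delta(x[t])\to0,\qquad\text{where }\ \Delta(x)=\max_{|S|=n-f}\operatorname{dist}(x,Y(S)). \tag{6}
$$

For a randomized method both requirements hold almost surely, since there are finitely many sets $S$. We show that for small $\eta$, no sequence of $\eta$-safe directions satisfies (6).

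**The function $\Delta$ is positive away from the origin.** Suppose $\Delta(x)=0$. Then the zero vector is 0-safe at $x$, so $Qx=ue_1$ with $u$ as in Lemma 7. Solving this system gives

$$
s(x)=-\frac{\varepsilon u}{1-\varepsilon^2}.
$$

If $s(x)\ne0$, this contradicts the sign condition of Lemma 7. So $s(x)=0$, which gives $u=0$ and $x=0$.

**The iterates are bounded.** Let $M$ bound $\|\nabla h_i(x)-Qx\|$ over all $i$ and $x$. For $\eta\le1$,

$$
\|x[t+1]\|\le(1-\lambda[t]/2)\|x[t]\|+\lambda[t](M+1).
$$

Hence $\|x[t]\|\le R:=\max\{\|x[0]\|,2(M+1)\}$ for all $t$.

**The iterates stay away from the origin.** Define

$$
\Phi(x)=\max\{2|s(x)|,\,|x_2|\},\qquad b=\min\{\Phi(x[0]),\ \varepsilon\beta/12\}.
$$

Since $x[0]\notin Z$, we have $b>0$. Take $\eta$ from Lemma 8 with this $R$ and with $\theta=b/6$. We prove by induction that $\Phi(x[t])\ge b$.

Write $x=x[t]$, $x'=x[t+1]$, $\lambda=\lambda[t]$, $s=s(x)$ and $\Phi=\Phi(x)\ge b$. Substituting $g[t]=Qx-ue_1+\zeta$ into (1) gives

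$$
x_2'=x_2+\lambda(s+x_2-\zeta_2),\qquad
s(x')=s+\lambda\big(\varepsilon u-3s-(4-\varepsilon^2)x_2-s(\zeta)\big).
$$

Here $|\zeta_2|\le\theta\le\Phi/6$ and $|s(\zeta)|\le3\theta\le\Phi/2$.

*Case (i): $\Phi=|x_2|$.* Then $|s|\le\Phi/2$, so

$$
|x_2'|\ge\Phi+\lambda(\Phi-\Phi/2-\Phi/6)\ge\Phi\ge b .
$$

*Case (ii): $\Phi=2|s|$.* Then $|s|\ge\theta$, so $u\operatorname{sign}s\ge\beta$. Therefore

$$
\Phi(x')\ge2|s(x')|\ge\Phi+2\lambda\big(\varepsilon\beta-\tfrac32\Phi-4\Phi-\tfrac12\Phi\big)=\Phi+2\lambda(\varepsilon\beta-6\Phi).
$$

If $\Phi\le\varepsilon\beta/6$, this is at least $\Phi\ge b$. Otherwise it is at least $(1-12\lambda)\Phi\ge\Phi/2>\varepsilon\beta/12\ge b$.

So all iterates lie in the compact set $\{x:\|x\|\le R,\ \Phi(x)\ge b\}$, which excludes the origin. The continuous function $\Delta$ has a positive minimum on this set, and (6) fails. ∎

## B Proof of Proposition 1

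Choose $n$ disjoint arcs $I_1,\dots,I_n$ of the unit circle in the $(x_1,x_2)$-plane. For each $i$, choose a smooth function on the circle whose angular derivative equals 1 outside $I_i$. Extend it to a smooth, compactly supported function $\psi_i$ on $\mathbb R^d$. For small $\kappa>0$, the costs

$$
h_i(x)=\tfrac L4\|x\|^2+\kappa\psi_i(x)
$$

are admissible.

At each point of the circle, at least $n-1$ of these costs have angular derivative $\kappa$. Choosing $S$ among those agents shows that $H$ has angular derivative $\kappa$ at that point. So $H$ increases strictly around the whole circle, which is impossible. ∎

## C Initialization from the Local Minimizers

We build a second instance by moving the hyperplane $s=0$ of Appendix A to $s=s_0$, where $s_0=\varepsilon\beta/4$. In the definition of $\psi_{\sigma,j}$, replace $\rho$ by a smooth function $\rho_\sigma$ that vanishes on $(-\infty,-\sigma s_0]$, has positive derivative beyond that point, and agrees with $\rho$ on $[\varepsilon/2,\infty)$. Use the same small $\kappa$ in both instances.

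The minimizer of $q(x)-\sigma x_1$ satisfies $-\sigma s(x)=\varepsilon/(1-\varepsilon^2)>\varepsilon$. For small $\kappa$, the minimizer of each cost in $A_\sigma$ therefore lies in the open set $\{-\sigma s>\varepsilon/2\}$. The two versions of that cost agree on this set. The costs in $C$ are unchanged. So the two instances have the same local minimizers.

Let $u^*=-(1-\varepsilon^2)\beta/4$ and $x^*=u^*Q^{-1}e_1$, so that $s(x^*)=s_0$. In the second instance, the proof of Lemma 7 shows that every 0-safe vector has the form

$$
g=Qx-ue_1=Q(x-x^*)-(u-u^*)e_1,
$$

with $(u-u^*)\operatorname{sign}s(x-x^*)\ge\beta/2$ whenever $s(x-x^*)\ne0$. The rest of Appendix A now applies in the coordinates $x-x^*$, with $\beta/2$ in place of $\beta$ in the estimates.

So the second instance defeats every starting point outside $x^*+Z$. This set is disjoint from $Z$, because $s(x^*)\ne0$. A starting point determined by the local minimizers is the same in both instances, and it therefore fails in at least one of them. ∎
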